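\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\T}{\mathcal{T}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\sch}{\mathsf{sch}}
\newcommand{\ch}{\mathsf{chase}}
\newcommand{\body}{\mathsf{body}}
\newcommand{\head}{\mathsf{head}}
\newcommand{\anc}{\mathsf{anc}}
\newcommand{\low}{\mathsf{low}}

\title{All-Instances Core Chase Termination for Sticky TGDs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The core chase terminates precisely when its input, a database and a set of tuple-generating dependencies (TGDs), has a finite universal model. Whether it terminates on every database is undecidable in general, and the question has been open for sticky sets of TGDs. We show that for constant-free sticky sets, with any number of atoms in the heads, it is decidable in elementary time. The proof establishes two facts. First, only databases of elementary size need to be examined. Second, if these have finite universal models, then every database has one within a fixed number of rounds of the oblivious chase. In particular, the FUS/FES conjecture holds for these sets, with a computable bound.
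\end{abstract}

\section{Introduction}

A \emph{universal model} of a database $D$ and a set $\T$ of tuple-generating dependencies (TGDs) is a model that maps homomorphically to all their other models. Once a finite one is available, data exchange, query answering and query containment under constraints become questions about a single finite instance~\cite{FKMP,DNR}. The \emph{chase} is the standard method for constructing it.

\paragraph{Three Versions of the Chase.}
The \emph{oblivious} chase applies a TGD to every match of its body. The \emph{restricted} chase skips the matches whose head is already satisfied. The \emph{core} chase applies all violated TGDs in parallel and then replaces the instance by its core. Only the last version is complete, in that it finds a finite universal model whenever there is one~\cite{DNR}. For example, take
\[
P(x,y)\to\exists z\,Q(y,z),\qquad Q(y,z)\to P(y,z),\qquad Q(y,z)\to Q(y,y).
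\]
On $\{P(a,b)\}$ the restricted chase is infinite in every order. Indeed, the first atom of the form $Q(b,\cdot)$ must contain a fresh null, and that null then takes over the role of $b$. Yet replacing the first TGD by $P(x,y)\to Q(y,y)$ gives an equivalent set, so every database has a finite universal model.

\subsection{The Challenge of Finiteness}

Given $\T$, we would like to know whether \emph{every} database has a finite universal model. This is undecidable for arbitrary TGDs~\cite{GO}, which directs attention to the two best-known classes with decidable query answering: guarded and sticky TGDs.

For the oblivious chase, all-instances termination is decidable for both classes~\cite{CGP15,CP}. Gogacz, Marcinkowski and Pieris~\cite{GMP} proved the same for the termination of all restricted chase derivations, provided that each head is a single atom. They asked about arbitrary heads, and about the weaker requirement that some derivation be finite. Arbitrary heads have since been handled for linear TGDs~\cite{GLMO}.

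The existence of finite universal models is the weakest requirement of this kind, since without it no procedure can materialize one. Hernich~\cite{Her} showed that it is decidable for guarded TGDs and a given database. Lecl\`ere et al.~\cite{LMTU} treated the all-instances problem for single-head linear TGDs. Both arguments use the tree shape of the chase, which sticky TGDs destroy by forming Cartesian products. Larroque and Mani\`ere~\cite{LM} record the sticky case as open. They also show that decidable query answering does not by itself make termination decidable.

A related question is the \emph{FUS/FES conjecture}~\cite{OMCR}. It says that if $\T$ is first-order rewritable and every database has a finite universal model, then a fixed number of chase rounds answers all conjunctive queries over all databases. It is proved in~\cite{OMCR} for the so-called local sets. Sticky sets are first-order rewritable~\cite{CGP12}, but they need not be local.

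\subsection{Research Challenges}

\paragraph{Cores Are Not Prefixes of the Chase.}
A core may keep a null and discard the terms from which it was created. Moreover, the order of creation can be misleading, as a term at the end of a long chain of rule applications may also have a short construction. We therefore need a notion of depth that depends only on the structure itself. We obtain it by taking the structure apart from the outside, as one finds the centre of a tree by repeatedly deleting its leaves.

\paragraph{Existence of Critical Databases.}
For the oblivious chase it suffices to test the database of all atoms over one constant~\cite{Mar}. That database is already a model, so it says nothing about the core chase. In the presence of products, it is conceivable that every database has a finite core, while the depth of these cores grows with the number of constants. We have to exclude this, and bound the size of the databases that matter.

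\subsection{Summary of Contributions}

Our main result (Theorem~\ref{thm:main}) is that all-instances core chase termination is decidable in elementary time for constant-free sticky sets of TGDs with arbitrary heads. It follows from the \emph{Boundedness Theorem} (Theorem~\ref{thm:bounded}), which provides both a finite family of critical databases and a uniform bound on the number of chase rounds.

In Section~\ref{sec:dismantle}, we show that every finite set of terms of a sticky chase can be dismantled by deleting small pieces, each explained by one TGD.

In Section~\ref{sec:peel}, we prove the \emph{Peeling Theorem}. It assumes that small databases have finite universal models, and bounds the number of parallel deletion rounds when the joined terms are fixed.

In Section~\ref{sec:final}, we combine these bounds over all choices of joined terms and obtain the decision procedure.

Several ingredients have precedents. Supplying a derivation with fresh side atoms is the idea behind the free caterpillars of~\cite{GMP}. Treating joined terms as constants goes back to~\cite{GM}, and our pieces are akin to those used in query rewriting~\cite{BLMS}. Positions in a chase are compared through finitely many types in~\cite{Her,LMTU}. Our stiff sets are a finite analogue of positively closed models~\cite{BP}.

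\section{Preliminaries}

\paragraph{Instances.}
\emph{Terms} are constants and nulls. An \emph{instance} is a set of relational atoms over terms, and a \emph{database} is a finite instance without nulls. We write $\dom(I)$ for the set of terms of $I$. A \emph{homomorphism} between instances preserves atoms and fixes constants. A \emph{map} is an arbitrary function with terms as values; it need not fix constants.

\paragraph{Tuple-Generating Dependencies.}
A TGD is a constant-free sentence $\forall\bar x\bar y\,(\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z))$. Its \emph{body} $\phi$ and \emph{head} $\psi$ are non-empty conjunctions of atoms. Sets $\T$ of TGDs are finite, and their members are assumed to share no variables. All instances are over $\sch(\T)$, the set of predicates of $\T$. A \emph{model} is an instance that satisfies $\T$.

\paragraph{Stickiness.}
Following~\cite{CGP12}, the \emph{marked} variables form the least set that contains a body variable $x$ of $\sigma\in\T$ whenever
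\begin{enumerate}
\item some head atom of $\sigma$ does not contain $x$, or
\item $x$ occurs in a head atom $R(\bar t)$ of $\sigma$, and some body atom $R(\bar t')$ in $\T$ has marked variables at all the positions where $R(\bar t)$ has $x$.
\end{enumerate}
The other body variables are \emph{unmarked}. The set $\T$ is \emph{sticky} if no marked variable occurs twice in a body.

\section{The Chase Procedure}

A \emph{trigger} on $I$ is a TGD together with a match of its body in $I$. Its \emph{output} is the corresponding copy of the head, with a fresh null \emph{invented} for each existential variable. Let $\ch_0(D)=D$. Obtain $\ch_{i+1}(D)$ from $\ch_i(D)$ by adding the outputs of all triggers on $\ch_i(D)$ that have not been applied yet. The union $\ch(D)$ is a model. Every map that sends $D$ into a model extends to a map that sends $\ch(D)$ into it. Hence every model $M$ with $D\subseteq M\subseteq\ch(D)$ is universal. We use the following standard fact.

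\begin{fact}[see \cite{DNR}]\label{fact:core}
The core chase terminates on $D$ iff $D$ has a finite universal model. In that case $\ch(D)$ has a retraction onto a finite model $M\subseteq\ch(D)$ all of whose endomorphisms are automorphisms.
\end{fact}

We call this $M$ the \emph{core} for $D$. The problem we study is:

\begin{center}
\fbox{\begin{tabular}{ll}
PROBLEM: & $\mathsf{CT}^{\mathsf{core}}_{\forall}(\mathbb S)$\\
INPUT: & A sticky set $\T$ of TGDs, with arbitrary heads.\\
QUESTION: & Does every database have a finite universal model w.r.t.\ $\T$?
\end{tabular}}
\end{center}

\begin{theorem}\label{thm:main}
$\mathsf{CT}^{\mathsf{core}}_{\forall}(\mathbb S)$ is decidable in elementary time.
\end{theorem}

This will follow from a structural statement.

\begin{theorem}[\textbf{Boundedness}]\label{thm:bounded}
From a sticky set $\T$ one can compute, in elementary time, numbers $N$ and $d$ such that the following are equivalent:
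\begin{enumerate}
\item Every database has a finite universal model.
\item Every database with at most $N$ atoms has a finite universal model.
\item For every database $D$, there is a model $M$ with $D\subseteq M\subseteq\ch_d(D)$.
\end{enumerate}
\end{theorem}

For fixed $\T$, the instance $\ch_d(D)$ has polynomial size, and $\ch(D)$ maps to the model in (3). This gives the FUS/FES conjecture for sticky sets:

\begin{corollary}
If the core chase of a sticky set terminates on every database, then every database $D$ has a universal model of size polynomial in $|D|$, and $\ch(D)$ maps homomorphically to $\ch_d(D)$.
\end{corollary}

From now on $\T$ is a fixed sticky set, and $m\ge2$ bounds the arities and the number of variables in each TGD. Put $a(x)=|\sch(\T)|\,(x+1)^m$. The proof uses the following numbers:
\begin{align*}
c&=m^{2m+1}, & k&=2m^2\cdot 2^{\,3m\cdot 2^{a(3m)}},\\
b&=(m+m^2)(2m)^{(m+c)(k+m+1)}, & n&=2m(m^b+1)+a(b),\\
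s&=(m+1)\bigl(m+c(k+m)\bigr), & N&=a(b)+n\,a(m),\\
d&=(s+1)(a(m)+1).
\end{align*}

\section{Dismantling the Chase}\label{sec:dismantle}

We want to describe a set of terms without mentioning the discarded terms that helped to create it. Stickiness makes this possible, because a term that can be forgotten is never joined.

\subsection{Partial Atoms}

A \emph{pattern} is an atom in which some positions may hold a blank $*$. It \emph{holds} in $I$ if some atom of $I$ agrees with it outside the blanks. It is \emph{over} a set $S$ if its terms belong to $S$. There are at most $a(|S|)$ patterns over $S$.

A set of positions of a predicate $R$ is \emph{erasable} if it is empty, or if some body atom $R(\bar t)$ in $\T$ has marked variables at all these positions. A \emph{partial atom} is a pattern whose blank positions form an erasable set. In particular, every atom is a partial atom.

Let $\sigma\in\T$, and let $h$ be a map on a set $V$ of variables of $\sigma$.
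\begin{itemize}
\item $\head(\sigma,h)$ consists of all $h(\alpha)$, where $\alpha$ is a partial atom with variables in $V$ that arises from a head atom of $\sigma$ by blanking some positions.
\item If $V$ contains all unmarked variables of $\sigma$, then $\body(\sigma,h)$ arises from the body by blanking the variables outside $V$ and applying $h$. Its members are partial atoms. The images of the unmarked variables are the \emph{anchors}, and form the set $\anc(\sigma,h)$.
\end{itemize}
The next fact is the only place where the definition of stickiness is unfolded.

\begin{fact}\label{fact:sticky}
\begin{enumerate}
\item[(a)] A partial atom that arises from a head atom of $\sigma$ by blanking contains every unmarked variable of $\sigma$.
\item[(b)] A variable that occurs twice in a body is unmarked. Hence, if $\body(\sigma,h)$ holds in $I$, then there is a trigger on $I$ that agrees with $h$ on the body variables in $V$.
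\end{enumerate}
\end{fact}

For (a), note that an unmarked variable occurs in every head atom, and would be marked if all its positions there were in an erasable set. For (b), the blanked variables occur only once, so the matches of the individual atoms can be combined.

An \emph{inference} derives $h(\alpha)\in\head(\sigma,h)$ from $\body(\sigma,h)$, where $V$ is exactly the set of variables of $\alpha$ and has no existential variable. We write $\Gamma\vdash\Gamma'$ if each member of $\Gamma'$ has a finite tree of inferences with leaves in $\Gamma$. Derivations have three evident properties.
\begin{description}
\item[Soundness.] If the premises of an inference hold in a model, so does its conclusion. If they hold in $\ch_i(D)$, the conclusion holds in $\ch_{i+1}(D)$.
\item[Invariance.] The image of a derivation under a map is a derivation.
\item[Locality.] A derivation of $\alpha$ mentions only terms of $\alpha$, and each of these terms occurs in a leaf.
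\end{description}

\begin{lemma}\label{lem:trace}
Every partial atom that holds in $\ch(D)$ has a derivation in which each leaf $\beta$ holds in $D$, or in the output of a trigger that invented a term of $\beta$.
\end{lemma}

\begin{proof}
Use induction on the first round in which the partial atom holds. Suppose that it is matched by an atom in the output of a trigger. If it contains a null invented by that trigger, it is an admissible leaf. Otherwise, restricting the trigger to the variables at the non-blank positions gives an inference whose premises hold one round earlier.
\end{proof}

\subsection{Removable Pieces}

Fix a model $M$. The \emph{diagram} $\Delta(S)$ of a finite set $S$ of terms consists of the partial atoms over $S$ that hold in $M$. A \emph{morphism} from $S$ to an instance $I$ is a map $g$ on $S$ such that $g(\Delta(S))$ holds in $I$. It is an \emph{embedding} if it is injective and, for every partial atom $\alpha$ over $S$, $g(\alpha)$ holds in $I$ only if $\alpha\in\Delta(S)$.

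A finite set $e$ is an \emph{edge} if $\Delta(e)$ is not derivable from the diagrams of the proper subsets of $e$. By induction on $|S|$, the diagram $\Delta(S)$ is derivable from the diagrams of the edges contained in $S$. Two terms are \emph{adjacent in $S$} if they lie in a common edge $e\subseteq S$. For $P\subseteq S$, let $N_S(P)$ be the set of terms outside $P$ that are adjacent in $S$ to a term of $P$.

\begin{definition}
A set $P\subseteq S$ with $1\le|P|\le m$ is a piece \emph{removable from $S$} in either of two cases. In the first, no term of $P$ occurs in $\Delta(S)$, and we call $P$ \emph{idle}. In the second, $P$ has a \emph{witness} $(\sigma,h)$, where $h:V\to S$, the set $V$ contains the unmarked variables of $\sigma$, and:
\begin{enumerate}
\item[(R1)] $h$ maps the existential variables in $V$ bijectively onto $P$, and the other variables into $S\setminus P$;
\item[(R2)] $\body(\sigma,h)\cup\head(\sigma,h)\subseteq\Delta(S)$;
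\item[(R3)] $\Delta(S\setminus P)\cup\head(\sigma,h)\vdash\Delta(S)$.
\end{enumerate}
\end{definition}

This definition does not refer to the way in which the terms were created. The proofs of the next two lemmas are in the appendix.

\begin{lemma}\label{lem:piece}
Let $P$ be removable from $S$.
\begin{enumerate}
\item[(a)] Every morphism from $S\setminus P$ to a model extends to $S$.
\item[(b)] If $S'\subseteq S$ meets $P$, then $P\cap S'$ is removable from $S'$. A witness whose image lies in $S'$ remains a witness.
\item[(c)] If $P$ is idle, then $N_S(P)=\emptyset$. If $(\sigma,h)$ is a witness, then its image contains $P\cup N_S(P)$, and each $y\in N_S(P)$ occurs in $\Delta(\anc(\sigma,h)\cup\{y\})$. In both cases $|P\cup N_S(P)|\le m$.
\item[(d)] If $S\subseteq S''$ and $N_{S''}(P)\subseteq S$, then $P$ is removable from $S''$, with the same witness if it has one.
\item[(e)] Let $W$ be a finite set with diagram $\Delta'(W)$ in some model, and let $\varphi:S\to W$ be a morphism to that model with $\varphi(\Delta(S))\vdash\Delta'(W)$. If each term of $\varphi(P)$ has only one preimage, then $\varphi(P)$ is removable from $W$.
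\end{enumerate}
\end{lemma}

By (b) and (d), the connected components of a removable piece are removable. By (b)--(d), a piece that is not idle has a witness whose image is exactly $P\cup N_S(P)$. We always choose such witnesses. For an idle piece, we take the body, the head and the set of anchors to be empty.

We say that $S$ \emph{reduces to} $X$ if $X$ is obtained from $S$ by deleting removable pieces one after another. Such a sequence is a \emph{dismantling}. A \emph{stage} deletes pairwise disjoint, pairwise non-adjacent pieces that are all removable from the current set; by (b), they can be deleted in any order.

Given a dismantling of $S$ to $X$ and a term $y\in S\setminus X$, let
\[
\low(y)=Q\cup N_K(Q),
\]
where $Q$ is the piece containing $y$, and $K$ is the set from which $Q$ is deleted. Thus $|\low(y)|\le m$. Every edge $e\subseteq S$ with $e\not\subseteq X$ is contained in $\low(y)$, where $y$ is a term of $e$ that is deleted first.

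Let $T\subseteq S'\subseteq S$. We call $T$ \emph{closed in $S'$} if it contains $S'\cap X$, and contains $\low(y)\cap S'$ for every $y\in T\setminus X$.

\begin{lemma}\label{lem:closed}
If $T$ is closed in $S'$, then $S'$ reduces to $T$. Hence every morphism from $T$ to a model extends to $S'$.
\end{lemma}

\subsection{Stiff Configurations}

\begin{definition}
A \emph{configuration} is a triple $(M,X,S)$, where $M$ is a model and $S$ is a finite set that reduces to $X$ in $M$. It is \emph{stiff} if every morphism from $S$ to $M$ that fixes $X$ pointwise is an embedding.
\end{definition}

Within a configuration, pieces are always understood to be disjoint from $X$. Stiff configurations let us treat finite cores and finite parts of an infinite chase in the same way.

\begin{lemma}\label{lem:stiff}
Let $D$ be a database.
\begin{enumerate}
\item[(a)] For each $i$, there are a stiff configuration $(\ch(D),\dom(D),S)$ and a homomorphism from $\ch_i(D)$ to $\ch(D)$ with values in $S$.
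\item[(b)] If $M$ is the core for $D$, and $X\supseteq\dom(D)$ is a finite set of constants, then $(M,X,X\cup\dom(M))$ is a stiff configuration.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ be a finite set of constants and nulls of $\ch(D)$. We first show that it reduces to its constants. Among the triggers that invented a null of $S$, choose one from the latest round. Let $\sigma$ be its TGD and $P$ the set of its nulls in $S$. Let $h$ be the assignment that defines its output, restricted to the variables sent into $S$.

Derive $\Delta(S)$ as in Lemma~\ref{lem:trace}. By the choice of the trigger, every leaf that meets $P$ is in $\head(\sigma,h)$. If $h$ is defined on all unmarked variables, then $(\sigma,h)$ is a witness for $P$. Otherwise $\head(\sigma,h)=\emptyset$ by Fact~\ref{fact:sticky}(a), so $P$ is idle. Delete $P$ and repeat.

For (a), consider the morphisms from $\dom(\ch_i(D))$ to $\ch(D)$ that fix $\dom(D)$. Choose one whose image $S$ is smallest and, subject to this, has the largest diagram. This choice makes the configuration stiff.

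For (b), the retraction shows that subsets of $X\cup\dom(M)$ have the same diagrams in $M$ and in $\ch(D)$. So we have a configuration. It is stiff because every endomorphism of $M$ is an automorphism.
\end{proof}

\section{The Peeling Theorem}\label{sec:peel}

We now dismantle a configuration as quickly as possible. For the moment we count only the deletions whose anchors lie in a fixed set $A$.

\begin{definition}
Let $(M,X,S)$ be a configuration, and let $A\subseteq X$ with $|A|\le m$. A term $z\notin A$ is \emph{light} if it occurs in $\Delta(A\cup\{z\})$. A piece is \emph{dark} if it has no light term. A \emph{peeling} w.r.t.\ $A$ is a sequence $G_0\supseteq G_1\supseteq\cdots$ obtained as follows:
\begin{enumerate}
\item $G_0$ results from $S$ by deleting dark removable pieces, one at a time, for as long as possible.
\item $G_{j+1}$ results from $G_j$ by deleting all terms that lie in some piece removable from $G_j$.
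\end{enumerate}
\end{definition}

\begin{theorem}[\textbf{Peeling}]\label{thm:peel}
Assume that every database with at most $N$ atoms has a finite universal model. Then every peeling of a stiff configuration $(M,X,S)$ satisfies $G_{k+m}=X$.
\end{theorem}

The proof has three parts. We first show that the survival of a term is explained by a fragment of bounded size. We then bound the peelings of cores whose databases have many interchangeable atoms. Finally, we move a fragment of an arbitrary stiff configuration into such a core.

\subsection{Survival via Fragments}

The proofs of Lemmas~\ref{lem:rounds} and~\ref{lem:fragment} are in the appendix.

\begin{lemma}\label{lem:rounds}
Every peeling has the following properties:
\begin{enumerate}
\item[(a)] If $G_j\ne X$, then some piece is removable from $G_j$.
\item[(b)] $G_j$ reduces to $G_{j+1}$ in at most $c$ stages.
\item[(c)] If $G_0$ reduces to $K\supseteq X$, then no piece removable from $K$ is dark or idle, and its witnesses have their anchors in $A$.
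\end{enumerate}
\end{lemma}

With a peeling we associate the dismantling that first deletes the dark pieces and then follows the stages of (b). In this section, $\low$ and closedness refer to that dismantling. Each $G_j$ is closed in $S$.

\begin{definition}
Let $i\le t$ and $A\subseteq Y\subseteq G_i$. A \emph{fragment} for $(Y,i,t)$ is a chain $Y=Y_i\subseteq\cdots\subseteq Y_0\subseteq W\subseteq G_0$ such that, with $B=W\cap G_t$ and $F=W\setminus G_t$:
\begin{enumerate}
\item[(F1)] $\low(y)\subseteq W$ for every $y\in F$;
\item[(F2)] for each $j<i$, no piece removable from $Y_j$ meets $Y_{j+1}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:fragment}
There is a fragment for $(Y,i,t)$ with $|W|\le|Y|\,(2m)^{(m+c)t}$.
\end{lemma}

By (F1), $F$ is a union of pieces of the dismantling. List them as $Q_1,\dots,Q_r$ in the reverse order of deletion, with witnesses $(\sigma_j,h_j)$. Put
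\[
F_j=Q_1\cup\dots\cup Q_j,\qquad H_j=\head(\sigma_1,h_1)\cup\dots\cup\head(\sigma_j,h_j).
\]
The image of $h_j$ lies in $B\cup F_j$. Every fragment has three further properties.
\begin{enumerate}
\item[(F3)] $W$ reduces to $B$. Moreover, $\Delta(B)\cup H_j\vdash\Delta(B\cup F_j)$ and $\Delta(G_t)\cup H_j\vdash\Delta(G_t\cup F_j)$.
\item[(F4)] If the configuration is stiff, then every morphism from $G_t\cup F_j$ to $M$ that fixes $G_t$ is an embedding.
\item[(F5)] No dark piece contained in $F$ is removable from $W$.
\end{enumerate}
Property (F3) follows from Lemma~\ref{lem:piece}(b). Property (F4) holds because $G_t\cup F_j$ is closed in $S$. For (F5), note that every edge in $G_t\cup F$ that meets $F$ lies in $W$. A dark piece as in (F5) would thus be removable from $G_t\cup F$. But $G_0$ reduces to this set, so Lemma~\ref{lem:rounds}(c) excludes such a piece.

A fragment keeps its terms alive wherever it is copied, even if the terms of $B$ are split into several copies. To state this, let $(M',X',S')$ be a configuration with $A\subseteq X'$, with diagrams $\Delta'$, and with a peeling $(G'_j)_{j\ge0}$ w.r.t.\ $A$. A \emph{cover} of the fragment is a morphism $\varphi$ from a set $C\subseteq S'$ to $M$, with values in $W$, such that:
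\begin{itemize}
\item $\varphi(\Delta'(C))\vdash\Delta(W)$;
\item each term of $F$ has exactly one preimage;
\item each term of $A$ is its own only preimage.
\end{itemize}
By locality, $\varphi(\Delta'(\varphi^{-1}(W')))\vdash\Delta(W')$ for every $W'\subseteq W$. So Lemma~\ref{lem:piece}(e) applies to all these restrictions of $\varphi$.

\begin{lemma}\label{lem:protect}
Let $\varphi$ be a cover, and let $q\le i$. If $\varphi^{-1}(B)\subseteq G'_q$, then $\varphi^{-1}(B\cup Y_q)\subseteq G'_q$.
\end{lemma}

\begin{proof}
We first show that $C\subseteq G'_0$. Otherwise, let $Q$ be the first deleted dark piece that meets $C$. It avoids $\varphi^{-1}(B)$. By Lemma~\ref{lem:piece}(b,e), $\varphi(Q\cap C)\subseteq F$ is removable from $W$. The preimage of a light $z\in F$ is light, as one sees by taking $W'=A\cup\{z\}$ above. Hence $\varphi(Q\cap C)$ is dark, contrary to (F5).

Now let $j<q$, and assume that $C_j=\varphi^{-1}(B\cup Y_j)$ is contained in $G'_j$. A piece $Q$ removable from $G'_j$ avoids $\varphi^{-1}(B)\subseteq G'_{j+1}$. If it meets $C_j$, then $\varphi(Q\cap C_j)\subseteq F\cap Y_j$ is removable from $B\cup Y_j$, and hence from $Y_j$. By (F2), it avoids $Y_{j+1}$. Therefore $C_{j+1}\subseteq G'_{j+1}$.
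\end{proof}

\subsection{Cores of Rich Databases}

A \emph{filling} of a pattern replaces its blanks by distinct fresh constants, called \emph{fillers}. Let $D$ have core $M$. We call $D$ \emph{$A$-rich} if it contains $n$ fillings of every pattern over $A$ that holds in $M$, where each filler lies outside $A$ and occurs only once in $D$. A pattern without blanks counts as $n$ fillings of itself.

\begin{lemma}\label{lem:rich}
Let $(M,X,S)$ be as in Lemma~\ref{lem:stiff}(b), and let $D$ be $A$-rich. Then every peeling w.r.t.\ $A$ satisfies $G_k=X$.
\end{lemma}

The idea is to find two pieces that look alike but are deleted in different rounds. The fragment that protects the longer-lived piece can be rebuilt around the other one, which then should have survived too.

\begin{proof}
Assume that $G_k\ne X$. For each $j\le k$, choose a piece $P_j$ removable from $G_j$, and put $U_j=A\cup P_j\cup N_{G_j}(P_j)$. Name the terms of $U_j$ by $1,\dots,|U_j|$, starting with $A$ in a fixed order and continuing with $P_j$. For every way of adding at most $m$ further terms of $G_j$ and continuing the naming, record the size and the named diagram of the resulting set. The \emph{type} of $j$ consists of $|P_j|$, $|U_j|$ and the set of these records.

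There are at most $k$ types, so some $q<i\le k$ have the same type. Write $P,U$ for $P_i,U_i$, and $P',U'$ for $P_q,U_q$. The naming gives an isomorphism of diagrams $\iota:U\to U'$ that fixes $A$ and maps $P$ onto $P'$. Moreover:
\begin{itemize}
\item[$(\star)$] If $U'\subseteq T\subseteq G_q$ and $|T\setminus U'|\le m$, then $\iota^{-1}$ extends to a morphism from $T$ to $M$ with values in $G_i$.
\end{itemize}
Take a fragment for $(U,i,i)$ with $|W|\le b$. Note that $U\subseteq B$.

\medskip\noindent\textbf{Step 1: Rebuild the Fragment Around $U'$.}
A \emph{descending path} is a sequence $y_0,\dots,y_\ell$, with $\ell\ge0$, in which each term belongs to $\low$ of its predecessor. At most $2m\cdot m^b$ terms are reachable from $U'$ by descending paths of length at most $b$. Call these terms, and those of $U$, \emph{near}.

For each $\alpha\in\Delta(B\setminus P)$, blank the terms outside $A$, and choose a filling $\gamma_\alpha\in D$ of the resulting pattern. By the value of $n$, we can ensure that different $\alpha$ use different fillers, and that none of these fillers is near. Let $E$ be the set of all these fillers.

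Obtain $\alpha^\circ$ from $\gamma_\alpha$ by restoring the blanks of $\alpha$, and let $E_0\subseteq E$ be the set of fillers that remain visible. Define $\pi:U\cup F\cup E_0\to W$ as the identity on $U\cup F$, and by $\pi(\alpha^\circ)=\alpha$ on $E_0$. Each term of $A\cup P\cup F$ is its own only preimage under $\pi$.

\begin{claim}\label{claim:lift}
Suppose that $\pi(\Gamma^\circ)\vdash\body(\sigma,h)$ and $\anc(\sigma,h)\subseteq A$. Then there is a map $h^\circ$, defined on the same body variables as $h$, such that $\pi\circ h^\circ=h$ on these variables and $\Gamma^\circ\vdash\body(\sigma,h^\circ)$.
\end{claim}

We prove the claim by induction on the largest height of the derivations. Let $\beta$ be a body atom of $\sigma$, and let $\beta'$ be the corresponding member of $\body(\sigma,h)$. If $\beta'$ is a leaf, it has a preimage in $\Gamma^\circ$. Otherwise $\beta'=h'(\alpha)$ is the conclusion of an inference with some $\sigma'\in\T$. Blank in $\alpha$ all the positions at which $\beta$ has a marked variable. These include the blanks of $\alpha$, so the result is a partial atom. By Fact~\ref{fact:sticky}(a), each unmarked variable of $\sigma'$ occupies a position at which $\beta$ has an unmarked variable. Thus $\anc(\sigma',h')\subseteq A$, and by induction $\beta'$ has a preimage derivable from $\Gamma^\circ$.

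A variable that occurs twice in the body of $\sigma$ is sent by $h$ into $A$, where preimages are unique. So the preimages of the body atoms fit together into one map $h^\circ$. This proves the claim.

Let $\Gamma_0^\circ$ consist of $\Delta(U)$ and all the $\alpha^\circ$. Let $g$ be $\iota$ on $U$ and the identity on $E_0$. Then $g(\Gamma_0^\circ)$ holds in $M$. Moreover, $\pi(\Gamma_0^\circ)=\Delta(U)\cup\Delta(B\setminus P)$ derives $\Delta(B)$, since the edges in $B$ that meet $P$ lie in $U$.

For $j=1,\dots,r$, we define $\Gamma_j^\circ$ and extend $g$ to $Q_j$ so that
\[
\pi(\Gamma_j^\circ)=\pi(\Gamma_0^\circ)\cup H_j
\qquad\text{and}\qquad
g(\Gamma_j^\circ)\text{ holds in }M.
\]
By (F3), $\pi(\Gamma_{j-1}^\circ)\vdash\body(\sigma_j,h_j)$. By Lemma~\ref{lem:rounds}(c), the anchors lie in $A$. Take $h_j^\circ$ from the claim, and let it agree with $h_j$ on the existential variables. Put $\Gamma_j^\circ=\Gamma_{j-1}^\circ\cup\head(\sigma_j,h_j^\circ)$. The set $g(\body(\sigma_j,h_j^\circ))$ holds in the model $M$. A match of the head therefore extends $g$ to $Q_j$, with values in $S$, as required.

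\medskip\noindent\textbf{Step 2: The Rebuilt Fragment Does Not Collapse.}
Put $S_j=U'\cup E\cup g(F_j)$. Let $T_j$ consist of the terms of $S_j\cap G_q$ from which no descending path inside $S_j$ leads to $E$. A shortest such path would have length at most $|U|+|F|\le b$. Hence $U'\subseteq T_j$.

Call $z\in F_j$ a \emph{collision at $j$} if $g(z)\in T_j$. Let $j$ be the first index with a collision, or $j=r$ if there is none. A descending path inside $S_{j-1}$ is also inside $S_j$, so all collisions at $j$ belong to $Q_j$. Therefore $|T_j\setminus U'|\le m$.

Define $\kappa$ on $T_j$ by $(\star)$. Define it on $E$ so that each $\gamma_\alpha$ is sent to an atom of $M$ that matches $\alpha$. Then $\kappa\circ g=\pi$ on $U\cup E_0$.

We check that $\kappa$ is a morphism on $T_j\cup E$ by looking at the edges in this set. An edge not contained in $X$ lies in $\low(y)$ for some $y\in T_j$. It thus avoids $E$, and its diagram is preserved. By Lemma~\ref{lem:trace}, the diagram of an edge contained in $X$ is derivable from partial atoms that hold in $D$. Each of these is over $T_j$, or arises from some $\gamma_\alpha$ by blanking, so it is preserved too.

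The set $T_j\cup E$ is closed in $S_j$. Indeed, the terms of $S_j\cap X$ outside $E$ belong to $T_j$, and $\low(y)\cap S_j\subseteq T_j$ for all $y\in T_j\setminus X$. By Lemma~\ref{lem:closed}, $\kappa$ extends to a morphism from $S_j$ to $M$.

Let $\varepsilon$ be the identity on $G_i$ and $\kappa\circ g$ on $F_j$. Then $\varepsilon\circ\pi=\kappa\circ g$ on $U\cup F_j\cup E_0$, so $\varepsilon(H_j)$ holds in $M$. By (F3) and (F4), $\varepsilon$ is an embedding. A collision $z$ would have $\varepsilon(z)\in G_i$, contradicting injectivity. So there is no collision, and $j=r$.

\medskip\noindent\textbf{Step 3: The Contradiction.}
The map $\kappa\circ g$ sends $U\cup E_0$ into $G_i$, and sends $F$ injectively to terms outside $G_i$. Since $U'\cap E=\emptyset$, it follows that $g$ is injective. Put $C=U'\cup E_0\cup g(F)$ and $\varphi=\pi\circ g^{-1}$.

On $C$ we have $\varepsilon\circ\varphi=\kappa$. As $\varepsilon$ is an embedding, $\varphi$ is a morphism. Furthermore, $\varphi(\Delta(C))\supseteq\pi(\Gamma_r^\circ)\vdash\Delta(W)$. So $\varphi$ is a cover, and $\varphi^{-1}(B)=U'\cup E_0\subseteq G_q$.

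By Lemma~\ref{lem:protect}, $\varphi^{-1}(B\cup Y_q)\subseteq G_q$. Hence $P'$ is removable from $\varphi^{-1}(B\cup Y_q)$. Each term of $P$ has only one preimage under $\varphi$. By Lemma~\ref{lem:piece}(e,b), $P$ is removable from $B\cup Y_q$, and so from $Y_q$. But $P\subseteq Y_{q+1}$, which contradicts (F2).
\end{proof}

\subsection{Finalizing the Proof}

We now prove Theorem~\ref{thm:peel}. Suppose that $G_{k+m}\ne X$, and put $t=k+m+1$.

Consider $G_k\setminus G_t$ under adjacency in $G_k$, and let $Z$ be a connected component that meets $G_{t-1}$. Suppose that $Z$ meets $G_j\setminus G_{j+1}$ for some $j>k$. Then it contains a connected piece removable from $G_j$. This piece is not removable from $G_{j-1}$, so by Lemma~\ref{lem:piece}(d) it has a neighbour in $G_{j-1}\setminus G_j$. Thus $Z$ meets all $m+1$ layers. Choose $m$ edges in $G_k$ that connect $m+1$ distinct terms of $Z$. Let $Y$ be the union of $A$ and these edges, and take a fragment for $(Y,k,t)$ with $|W|\le b$.

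After renaming terms, we may assume that $B$ consists of constants. Let $D$ contain one filling of each member of $\Delta(B)$, and $n$ fillings of each pattern over $A$ that holds in $M$. All fillers are distinct and outside $B$. Then $|D|\le N$, so $D$ has a core $M'$. Some map that fixes $B$ sends $D$ into $M$. It extends to a map $\eta$ that sends $M'$ into $M$. In particular, $D$ is $A$-rich.

Put $X'=B\cup\dom(D)$, and take a peeling $(G'_j)_{j\ge0}$ of $(M',X',X'\cup\dom(M'))$ w.r.t.\ $A$. By Lemma~\ref{lem:rich}, $G'_k=X'$.

The identity on $B$ is a morphism to $M'$. By (F3), it extends to a morphism $g$ from $W$ to $M'$ with $g(F)\subseteq\dom(M')$. By (F3) and (F4), the map that is the identity on $G_t$ and $\eta\circ g$ on $F$ is an embedding. Hence $g$ is an embedding, and $g^{-1}$ is a cover. Lemma~\ref{lem:protect} now gives $g(Y)\subseteq G'_k=X'$.

It follows that $g$ sends our $m+1$ terms of $Z$ to distinct fillers. Being an embedding, it sends the chosen edges to edges inside $X'$. By Lemma~\ref{lem:trace}, each such edge lies within a single atom of $D$. Since a filler occurs in only one atom, all $m+1$ fillers occur in the same atom. This is impossible, as arities are at most $m$. \qed

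\section{Core Chase Termination \& Stickiness}\label{sec:final}

It remains to combine the peelings for different sets of anchors, and to turn stages into chase rounds.

\subsection{From Peelings to Short Dismantlings}

Fix a dismantling of $S$ to $X$, and write $\anc(Q)$ for the anchors of the witness of its piece $Q$.

\begin{lemma}\label{lem:anchors}
Let $Q\ne Q'$ be pieces of the dismantling, and let $y\in Q$. If $Q'$ meets $\low(y)$, then $\anc(Q')\subseteq\anc(Q)\setminus Q'$.
\end{lemma}

\begin{proof}
Rebuild $S$ from $X$ piece by piece. We also maintain the following invariant: a member of the current diagram that contains a term of a piece $Q'$ contains all of $\anc(Q')$.

Suppose that $Q$ is added, giving the set $K$. If $z\in Q'\cap N_K(Q)$, then $z$ occurs in $\Delta(\anc(Q)\cup\{z\})$ by Lemma~\ref{lem:piece}(c). The invariant for $K\setminus Q$, together with $\anc(Q')\cap Q'=\emptyset$, gives the stated inclusion.

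Now let $\alpha\in\Delta(K)$ contain a term $z$ of a piece $Q'$, possibly with $Q'=Q$. By (R3) and locality, $z$ occurs in a leaf whose terms all occur in $\alpha$. If that leaf is in $\Delta(K\setminus Q)$, the invariant applies to it. Otherwise it belongs to the head of the witness of $Q$, and so contains $\anc(Q)\supseteq\anc(Q')$.
\end{proof}

\begin{lemma}\label{lem:stages}
Assume that every database with at most $N$ atoms has a finite universal model. If $(M,X,S)$ is a stiff configuration, then $S$ reduces to $X$ in at most $s$ stages.
\end{lemma}

\begin{proof}
Let $X^\ell$ be the union of $X$ and the pieces of the fixed dismantling that have fewer than $\ell$ anchors. Then $X^0=X$ and $X^{m+1}=S$. It suffices to reduce $X^{\ell+1}$ to $X^\ell$ in $m+c(k+m)$ stages.

By Lemma~\ref{lem:anchors}, $X^\ell$ is closed in $S$, and a piece with exactly $\ell$ anchors has them all in $X^\ell$. For $A\subseteq X^\ell$ with $|A|=\ell$, let $Z_A$ be the union of the pieces whose set of anchors is $A$. The same lemma shows that $X^\ell\cup Z_A$ is closed in $S$. Consequently $(M,X^\ell,X^\ell\cup Z_A)$ is a stiff configuration, and no edge in $X^{\ell+1}$ meets two different sets $Z_A$. By Lemma~\ref{lem:piece}(d), these sets can be dismantled in parallel. So we consider a single $A$.

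If $Q\subseteq Z_A$ is an original piece and $y\in Q$, then all terms of $\low(y)\setminus(Q\cup A)$ are light, by Lemma~\ref{lem:piece}(c). Thus two terms of $Z_A$ that are not light can be adjacent in $X^\ell\cup Z_A$ only if they lie in the same original piece. Connected dark pieces therefore lie within original pieces, and deleting one does not affect the removability of those in other original pieces. Deleting one per original piece in each stage, whenever there is one, we reach $G_0$ in at most $m$ stages.

By Theorem~\ref{thm:peel} and Lemma~\ref{lem:rounds}(b), at most $c(k+m)$ further stages lead to $X^\ell$.
\end{proof}

\subsection{Deciding $\mathsf{CT}^{\mathsf{core}}_{\forall}(\mathbb S)$ via Critical Databases}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
The implications $(3)\Rightarrow(1)\Rightarrow(2)$ are immediate. Assume (2), and let $D$ be any database. Apply Lemma~\ref{lem:stiff}(a) with $i=d+1$, obtaining $S$. By Lemma~\ref{lem:stages}, there is a chain
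\[
\dom(D)=K_0\subseteq K_1\subseteq\dots\subseteq K_s=S
\]
in which $K_{j+1}$ reduces to $K_j$ in one, possibly empty, stage.

We construct a map $f$ that fixes $\dom(D)$, such that $f(\Delta(K_j))$ holds after $(j+1)(a(m)+1)$ chase rounds. By locality, every derivation can be shortened to height at most $a(m)$, by removing repetitions along its branches. Lemma~\ref{lem:trace} thus settles the case $j=0$.

For the step, the bodies of the witnesses of the stage lie in $\Delta(K_j)$. One more round provides matches for their heads, and these matches extend $f$ to $K_{j+1}$. By (R3), $f(\Delta(K_{j+1}))$ holds at most $a(m)$ rounds later.

Hence $f(\Delta(S))$ holds in $\ch_d(D)$. Composing $f$ with the homomorphism of Lemma~\ref{lem:stiff}(a), we get a homomorphism from $\ch_{d+1}(D)$ to $\ch_d(D)$. These instances are finite, so some positive power $e$ of it is idempotent. Let $M=e(\ch_{d+1}(D))$. Then $D\subseteq M\subseteq\ch_d(D)$, and $e$ fixes $\dom(M)$. Every trigger on $M$ has its output in $\ch_{d+1}(D)$, and $e$ sends this output into $M$. So $M$ is a model.
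\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Enumerate, up to isomorphism, the databases $D$ with at most $N$ atoms. For each, build $\ch_d(D)$, and search its subsets for a model that contains $D$. Accept iff all these searches succeed.

If they do, then condition (2) of Theorem~\ref{thm:bounded} holds, and hence so does (1). Conversely, (1) implies (3), so all searches succeed. The size of $\ch_d(D)$ is at most doubly exponential in $d$, $|D|$ and the size of $\T$. The procedure therefore runs in elementary time.
\end{proof}

\section{Future Work}

Three questions are not settled here.
(1) What is the exact complexity of the problem? We have made no attempt to optimize $N$ and $d$.
(2) Is the existence of a finite universal model decidable for a sticky set and one \emph{given} database? Lemma~\ref{lem:rich} uses our freedom to add atoms to the database, so it does not answer this.
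(3) Does the Boundedness Theorem extend to the sticky-join sets of~\cite{CGP12}?

\appendix

\section{Proofs from Section~\ref{sec:dismantle}}

\subsection{Proof of Lemma~\ref{lem:piece}}

(a) An idle piece can be mapped anywhere. Otherwise, let $g$ be the morphism and $(\sigma,h)$ a witness. Then $g(\body(\sigma,h))$ holds in the target model. Fact~\ref{fact:sticky}(b) gives a trigger, and hence a match of the head. By (R1), this match extends $g$ to $P$ so that $g(\head(\sigma,h))$ holds. By (R3), invariance and soundness, $g(\Delta(S))$ holds.

(b) The idle case is clear. Otherwise, restrict $h$ to the variables that it sends into $S'$, obtaining $h'$. The members of $\head(\sigma,h)$ over $S'$ are exactly those of $\head(\sigma,h')$. By locality,
\[
\Delta(S'\setminus P)\cup\head(\sigma,h')\vdash\Delta(S').
\]
If $h'$ is defined on all unmarked variables, then $(\sigma,h')$ is a witness. If not, then $\head(\sigma,h')=\emptyset$ by Fact~\ref{fact:sticky}(a), and $P\cap S'$ is idle by locality.

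(c) Let $e\subseteq S$ meet $P$. If $P$ is idle, then $\Delta(e)=\Delta(e\setminus P)$, so $e$ is not an edge. Given a witness, $\Delta(e)$ is derivable from $\Delta(e\setminus P)\cup\Delta(e\cap h(V))$. So $e$ can be an edge only if $e\subseteq h(V)$.

It follows that each $y\in N_S(P)$ is $h(x)$ for a body variable $x$. Take a body atom that contains $x$, blank its marked variables other than $x$, and apply $h$. By (R2), the result is in $\Delta(\anc(\sigma,h)\cup\{y\})$, and it contains $y$.

(d) Every edge in $S''$ lies in $S''\setminus P$ or in $S$. Hence $\Delta(S''\setminus P)\cup\Delta(S)\vdash\Delta(S'')$. If $P$ is idle in $S$, it is idle in $S''$ by locality. Otherwise (R3) carries over to $S''$, and (R1) and (R2) are unchanged.

(e) If $P$ is idle, then no term of $\varphi(P)$ occurs in $\varphi(\Delta(S))$. By locality, none occurs in $\Delta'(W)$. Otherwise $(\sigma,\varphi\circ h)$ is a witness. Condition (R1) follows from the uniqueness of preimages, and (R2) holds because $\varphi$ is a morphism. Condition (R3) follows by invariance, since $\varphi(\Delta(S\setminus P))\subseteq\Delta'(W\setminus\varphi(P))$. \qed

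\subsection{Proof of Lemma~\ref{lem:closed}}

Follow the dismantling of $S$. We show that, when it has reached a set $K$, the set $S'$ can be reduced to $(K\cap S')\cup T$. Let $Q$ be the next piece. By closedness, $Q\cap S'$ is contained in $T$ or disjoint from $T$. In the first case there is nothing to delete.

In the second case, $Q\cap S'$ is removable from $K\cap S'$ by Lemma~\ref{lem:piece}(b). Consider an edge in $(K\cap S')\cup T$ that is not contained in $K$. A term $y$ of it that is deleted first lies in $T\setminus K$. So the edge is contained in $\low(y)\cap S'\subseteq T$, and avoids $Q$. By Lemma~\ref{lem:piece}(d), $Q\cap S'$ is removable from $(K\cap S')\cup T$.

At the end $K=X$, and only $T$ remains. The statement about morphisms follows from Lemma~\ref{lem:piece}(a). \qed

\section{Proofs from Section~\ref{sec:peel}}

\subsection{Proof of Lemma~\ref{lem:rounds}}

(a) In any dismantling of $S$ to $X$, take the first piece that meets $G_j$, and apply Lemma~\ref{lem:piece}(b).

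(b) The connected pieces removable from $G_j$ cover $G_j\setminus G_{j+1}$. A term in such a piece has fewer than $m$ neighbours in $G_j$. A connected piece can be traversed, from any of its terms, by a walk of length at most $2m$. So each term lies in at most $m^{2m}$ of these pieces. Each piece therefore intersects or is adjacent to at most $c$ pieces, itself included.

Colour the pieces greedily with $c$ colours, so that pieces of the same colour are disjoint and non-adjacent. In each stage, delete what remains of the pieces of one colour. These remainders are removable by Lemma~\ref{lem:piece}(b).

(c) Let $Q$ be removable from $K\supseteq X$, and let $z\in Q$ be light. Then $Q$ is not idle. Let $(\sigma,h)$ be a witness. By (R3) and locality, $z$ occurs in a member of $\head(\sigma,h)$ over $A\cup\{z\}$. This member contains all the anchors, and they lie outside $Q$. So they lie in $A$. By Lemma~\ref{lem:piece}(c), all terms of $N_K(Q)\setminus A$ are light.

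It remains to see that no dark piece becomes removable. There is none in $G_0$. Suppose that there is none in $K$, and that $Q$ is deleted from $K$. By the above, a dark piece removable from $K\setminus Q$ is not adjacent to $Q$ in $K$. By Lemma~\ref{lem:piece}(d), it would already be removable from $K$. \qed

\subsection{Proof of Lemma~\ref{lem:fragment}}

We construct $Y_j\subseteq G_j$ from $Y_{j+1}$, for $j=i-1,\dots,0$. For $y\in G_j\setminus X$, start with $\{y\}$ and add edges in $G_j$ that contain $y$. Stop when none is left, or when the set has more than $m$ terms. Call the result $O(y)$. These edges have at most $m$ terms, so $|O(y)|\le2m$.

Starting from $Y_{j+1}$, repeat the following $m$ times: add $O(y)$ for every current term $y\notin X$. Let $Y_j$ be the result. Then $|Y_j|\le(2m)^m|Y_{j+1}|$.

Suppose that (F2) fails. Then a connected piece $Q$ removable from $Y_j$ contains some $y_0\in Y_{j+1}$. We show by induction on $\ell<m$ that a term $y\in Q$ at distance $\ell$ from $y_0$ within $Q$ is present after $\ell$ repetitions. For such a $y$ we have $O(y)\subseteq Y_j$, and hence $O(y)\subseteq Q\cup N_{Y_j}(Q)$. So $|O(y)|\le m$, which means that $O(y)$ contains all neighbours of $y$ in $G_j$. This continues the induction, and also shows that $N_{G_j}(Q)\subseteq Y_j$. By Lemma~\ref{lem:piece}(d), $Q$ is removable from $G_j$. This contradicts $y_0\in G_{j+1}$.

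Finally, starting from $Y_0$, repeatedly add $\low(y)$ for every current term $y\notin G_t$. Each repetition multiplies the size by at most $m$. A term of $\low(y)$ lies in the piece of $y$, or survives the stage of $y$. Since $G_0$ reduces to $G_t$ in at most $ct$ stages, $ct$ repetitions give a set $W$ that satisfies (F1). Its size is at most $|Y|\,(2m)^{mi}\,m^{ct}\le|Y|\,(2m)^{(m+c)t}$. \qed

\end{document}
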